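# A REFLECTION PROOF OF CONVERGENCE FOR THE REGULARIZED MULTIPLIERS OF A LINEAR FOLLOWER, WITH APPLICATION TO ENERGY MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-leader single-follower game with a linear program in the lower level, the follower's multipliers act as prices and need not be unique. Luna, Sagastizábal, Filiberti, Gabriel and Solodov select among them by adding a vanishing convex penalty to the follower's dual problem. We give a short proof of their convergence theorem in its original setting: the leaders' decisions are fixed, the penalty is finite and convex, and the dual problems have solutions. Reflecting one nonoptimal point through an optimal one shows that, for small parameters, the regularized multipliers already solve the unregularized dual. The sequences of values in the theorem are therefore eventually constant. This exactness property is classical, but our proof of it needs no multiplier rule, error bound or compactness. For a single energy market with fixed bids and a suitably increasing penalty, it follows that the regularized price equals the marginal bid for all small parameters.

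**Key words.** equilibrium problems with equilibrium constraints; exact regularization; linear programming; energy markets.

**AMS subject classifications.** 90C05, 90C25, 90C31, 90C33

## 1. Introduction.

Electricity markets are often modeled as equilibrium problems with equilibrium constraints (EPECs). Generators submit bids, an independent system operator (ISO) dispatches them by solving a linear program, and a multiplier of that program is the price. When there are several multipliers, the model does not determine the price.

The remedy proposed by Luna et al. [5] is to subtract from the follower's dual objective a convex penalty with weight $\beta>0$. Their main result, [5, Theorem 3.3], states that for fixed decisions of the leaders this selects dual solutions of least penalty as $\beta\to0$. Its specialization, [5, Theorem 4.3], identifies the limit price in a stylized market as the bid of the marginal agent.

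We prove both theorems without following the regularized solutions to a limit. Take a regularized solution that is not optimal for the linear program, and reflect it through a point that is optimal. The image satisfies the constraints that were active at the original point, and its objective value exceeds the optimal one. This single point rules out that active set for all small $\beta$. There are finitely many active sets, so for small $\beta$ every regularized solution is optimal.

The fact that a small regularization of a linear program is exact goes back to Mangasarian and Meyer [7]. Our contribution is the proof, together with the shortcut it provides to the two theorems of [5].

Section 2 states the problem and compares the available arguments. The general theorem is proved in Section 3 and the market version in Section 4. No result of [5] is used.

## 2. On regularized followers.

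### 2.1. The setting.

Fix the leaders' decision $x$, as is done in the proof of [5, Theorem 3.3], and write $b=b(x)$ and $c=c(x)$. The follower minimizes $c^\top y$ subject to $By=b$ and $y\ge0$. Given a matrix $P$ and a convex function $h:\mathbb R^N\to\mathbb R$ with conjugate $h^*$, the regularized follower minimizes $c^\top y+\beta h^*(s)$ subject to $By+\beta P^\top s=b$ and $y\ge0$.

Minimizing the Lagrangian over $y\geq 0$ and $s$, and using $h^{**}=h$, gives the dual problem

$$
(D_\beta)\qquad
\begin{cases}
\max\limits_{\mu} & F_\beta(\mu):=b^\top\mu-\beta h(P\mu)\\
\text{s.t.} & B^\top\mu\le c .
\end{cases}
$$

The regularized multipliers of [5] are the solutions to $(D_\beta)$, and $(D_0)$ is the dual of the original linear program. We use the following notation:

- $v$ is the optimal value of $(D_0)$, and $M$ is its solution set.
- $M_h$ is the set of minimizers of $h(P\mu)$ over $\mu\in M$.
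- $B_i$ is the $i$th column of $B$, and the *active set* of a feasible $\mu$ is $\{i:B_i^\top\mu=c_i\}$.

We assume that $M\ne\emptyset$. This is implicit in [5], whose proof fixes a point of $M$ at the outset. It is also necessary: for the problem of maximizing $\mu-\beta\mu^2$ over $\mu\ge0$, the solutions diverge as $\beta\to0$.

### 2.2. On related results and proof techniques.

The proof in [5] bounds the penalty values and compares their upper and lower limits along subsequences. For the market model, it then shows that the solutions are bounded and that all their accumulation points agree.

The shortest earlier route to [5, Theorem 3.3] that we know is the monotonicity argument for penalty methods [1, 6]. Adding the optimality inequalities for two parameters shows that the penalty is monotone in $\beta$. One then bounds it, deduces its convergence, squeezes the optimality gap to zero, and passes to accumulation points. That argument needs no convexity and is about as long as our proof of Theorem 3.1, so for that theorem alone our gain is not in the number of lines. The gain is that the convergence analysis disappears, since the sequences turn out to be constant. Monotonicity gives only limits, and so it also leaves the accumulation points to be dealt with in the market model.

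The proofs of exactness that we know use more machinery. Mangasarian and Meyer [7, Theorem 1] and Friedlander and Tseng [3, Theorem 2.1] rely on a Lagrange multiplier for the problem defining $M_h$; see the overview in [2]. Song, Shi and Jiang [8, Appendix E] start from weak sharpness of the solution set. González-Sanz and Nutz [4] treat quadratic penalties over polytopes by means of projections and vertices.

Sorting solutions by their active set or face is a standard device, used for instance in [4]. We have not seen it combined with the reflection below.

## 3. Exactness of the regularized lower level.

**Theorem 3.1 (Exactness for small parameters).** *Let $h:\mathbb R^N\to\mathbb R$ be convex and let $M\neq\emptyset$. There exists $\bar\beta>0$ such that, for $0<\beta<\bar\beta$, every solution to $(D_\beta)$ belongs to $M_h$.*

*Proof.* On $M$ we have $F_\beta(\mu)=v-\beta h(P\mu)$, so a solution to $(D_\beta)$ that lies in $M$ lies in $M_h$. Suppose then that $(D_\beta)$ has a solution $\mu(\beta)\notin M$ for arbitrarily small $\beta>0$. As there are finitely many active sets, we may keep only values of $\beta$, still arbitrarily small, for which $\mu(\beta)$ has one and the same active set $I$.

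Fix one of these values, $\gamma$, and reflect $\mu(\gamma)$ through a point $\mu^*\in M$. The image $z:=2\mu^*-\mu(\gamma)$ satisfies

$$
b^\top z=2v-b^\top\mu(\gamma)>v,
\qquad
B_i^\top z=2B_i^\top\mu^*-c_i\le c_i\quad\text{for } i\in I. \tag{3.1}
$$

The constraints outside $I$ are strict at $\mu(\beta)$. Hence $(1-t)\mu(\beta)+tz$ is feasible for small $t>0$. Optimality of $\mu(\beta)$ and concavity of $F_\beta$ then give

$$
b^\top z-\beta h(Pz)\le F_\beta(\mu(\beta)). \tag{3.2}
$$

If $h\ge0$, the right-hand side is at most $v$, which contradicts $b^\top z>v$ for small $\beta$. For $h$ of arbitrary sign and $\beta<\gamma$, write $F_\beta=(1-\frac\beta\gamma)F_0+\frac\beta\gamma F_\gamma$. The right-hand side is then at most $(1-\frac\beta\gamma)v+\frac\beta\gamma F_\gamma(\mu(\gamma))$, which tends to $v$ as $\beta\to0$, and the same contradiction follows. ∎

The point $z$ need not be feasible. It matters only that $h(Pz)$ is one finite number, the same for all the parameters under consideration.

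The main theorem of [5] can now be read off. The conditions imposed there, that $h(0)=0$ and $h(\lambda)>0$ for $\lambda>0$, are not needed.

**Theorem 3.2 (Convergence of the regularized multipliers; [5, Theorem 3.3]).** *Fix the leaders' decision, let $h:\mathbb R^N\to\mathbb R$ be convex, and let $M\ne\emptyset$. Let $\mu(\beta)$ solve $(D_\beta)$ for a family of parameters $\beta>0$ tending to zero.*

*(i) The sequences $\{h(P\mu(\beta))\}$ and $\{b^\top\mu(\beta)\}$ are eventually constant, hence convergent. For every $\mu^*\in M$,*

$$
\lim_{\beta\to0}h(P\mu(\beta))\le h(P\mu^*)
\qquad\text{and}\qquad
\lim_{\beta\to0}b^\top\mu(\beta)=b^\top\mu^* .
$$

*(ii) Every accumulation point $\hat\mu$ of $\{\mu(\beta)\}$ as $\beta\to0$ belongs to $M$ and satisfies*

$$
h(P\hat\mu)=\min\{h(P\mu^*):\mu^*\in M\}.
$$

*Proof.* By Theorem 3.1, $\mu(\beta)\in M_h$ for all small $\beta$. On $M_h$ we have $b^\top\mu=v$ and $h(P\mu)=\min_{\mu^*\in M} h(P\mu^*)$, which is (i). A finite convex function is continuous, so $M_h$ is closed, which gives (ii). ∎

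## 4. Specialization to the energy market.

Consider $N$ agents with fixed price bids $p\in\mathbb R^N$ and quantity bids $g\ge0$, and a demand $d$ with $0<d\le\sum_jg_j$. The regularized dual ISO problem of [5] determines a price $\pi$ and a vector of rents $\lambda$:

$$
(E_\beta)\qquad
\begin{cases}
\max\limits_{\pi,\lambda} & \pi d-g^\top\lambda-\beta h(\lambda)\\
\text{s.t.} & \pi-\lambda_j\le p_j,\quad \lambda_j\ge0,\quad j=1,\dots,N .
\end{cases}
$$

This is $(D_\beta)$ with $\mu=(\pi,\lambda)$, $b=(d,-g)$ and $P\mu=\lambda$.

Order the agents by increasing price. The *marginal* agent is the first at which the cumulative quantity reaches $d$. Its bid $p_{\rm mg}$ therefore satisfies

$$
\sum_{j:\,p_j<p_{\rm mg}}g_j\;<\;d\;\le\sum_{j:\,p_j\le p_{\rm mg}}g_j . \tag{4.1}
$$

Following [5], we associate to a price $\pi$ the rents $\lambda^\pi_j:=\max\{\pi-p_j,0\}$. A pair $(\pi,\lambda)$ is feasible exactly when $\lambda\ge\lambda^\pi$.

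**Assumption 4.1 (Increasing penalty).** The function $h:\mathbb R^N\to\mathbb R$ is convex, and $0\le u\le w$ implies $h(u)\le h(w)$. The inequality is strict if, in addition, $w\ne0$ and $u_j<w_j$ whenever $w_j>0$.

This is part of [5, Assumption 4.1], where $w\neq0$ is tacit. The remaining conditions there, including bounded level sets, are not needed.

**Theorem 4.2 (The regularized price is the marginal bid; [5, Theorem 4.3]).** *For fixed bids and demand as above, and under Assumption 4.1, the following hold.*

*(i) The pair $(p_{\rm mg},\lambda^{p_{\rm mg}})$ solves $(E_0)$. Every solution $(\pi^0,\lambda^0)$ to $(E_0)$ satisfies $\pi^0\ge p_{\rm mg}$ and $\lambda^0\ge\lambda^{p_{\rm mg}}$.*

*(ii) For all small $\beta>0$, every solution $(\pi,\lambda)$ to $(E_\beta)$ has $\pi=p_{\rm mg}$.*

*In particular, any sequence of solutions $(\pi(\beta),\lambda^{\pi(\beta)})$ with $\beta\to0$ is eventually equal to $(p_{\rm mg},\lambda^{p_{\rm mg}})$, and so converges to the componentwise least solution to $(E_0)$.*

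*Proof.* Since $g\ge0$, the best value in $(E_0)$ for a given price is $\phi(\pi):=\pi d-g^\top\lambda^\pi$. This function is continuous and piecewise linear, with slope $d-\sum_{j:\,p_j<\pi}g_j$ away from the points $p_j$. By (4.1), the slope is positive to the left of $p_{\rm mg}$ and nonpositive to the right. Thus $p_{\rm mg}$ is the least maximizer of $\phi$. Item (i) follows, because $\pi^0$ maximizes $\phi$ and $\lambda^0\ge\lambda^{\pi^0}\ge\lambda^{p_{\rm mg}}$.

By (i), Theorem 3.1 applies. For small $\beta$, a solution $(\pi,\lambda)$ to $(E_\beta)$ therefore solves $(E_0)$ with the least possible penalty. Hence $\pi\ge p_{\rm mg}$ and $h(\lambda)\le h(\lambda^{p_{\rm mg}})$.

If $\pi>p_{\rm mg}$, then $\lambda^\pi\ne0$, and each of its positive components exceeds the corresponding component of $\lambda^{p_{\rm mg}}$. Assumption 4.1 gives $h(\lambda)\ge h(\lambda^\pi)>h(\lambda^{p_{\rm mg}})$, a contradiction. This proves (ii). ∎

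**Remark 4.3 (The threshold for the $\ell_\infty$-norm).** Let $h=\|\cdot\|_\infty$, the penalty used in the computations of [5]. Set $p_{\min}:=\min_jp_j$, and let $\sigma:=d-\sum_{j:\,p_j<p_{\rm mg}}g_j>0$ be the residual demand. The optimal prices in $(E_\beta)$ are the maximizers of the concave function

$$
\phi(\pi)-\beta\max\{\pi-p_{\min},0\}.
$$

For $\beta>0$, this function decreases strictly to the right of $p_{\rm mg}$. If $p_{\rm mg}>p_{\min}$, its slope just to the left of $p_{\rm mg}$ is $\sigma-\beta$. In that case $p_{\rm mg}$ is the unique optimal price for $0<\beta<\sigma$, and it is not optimal for $\beta>\sigma$. If $p_{\rm mg}=p_{\min}$, that slope is $d$, and $p_{\rm mg}$ is the unique optimal price for every $\beta>0$. □

**Remark 4.4 (On keeping the bids fixed).** The minimality conclusions fail if the bids may move with $\beta$. Take $h=\|\cdot\|_\infty$, $d=1$, $p=(1,2)$ and $g=(1-2\beta,1)$, with $0<\beta<1/2$. Here $\sigma=2\beta$, so by Remark 4.3 the regularized price is always $2$. For the limiting bids $g=(1,1)$, however, the least price is $1$, with zero rents. □

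## Concluding Remarks.

For fixed leader decisions, a finite convex penalty and a solvable linear program, the convergence theorem of [5] reduces to one comparison: a reflected point is better than a nonoptimal regularized solution once $\beta$ is small. The comparison uses only the concavity of the objective and the finiteness of the family of active sets.

Like the two theorems it reproves, the argument concerns the follower alone. It does not address the existence or convergence of equilibria of the regularized games, and Remark 4.4 shows that a minimal-price statement for varying bids would require further hypotheses.
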